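# Sequential optimality conditions in convex programming via rescaling: a short proof for reflexive decision spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let φ be a proper, convex and lower semicontinuous function on a product X × Y of Banach spaces. Boţ, Csetnek and Wanka characterized the minimizers of φ(·,0) by sequences of ε-subgradients and by sequences of subgradients at nearby points. For reflexive X we obtain both characterizations from one application of Ekeland's principle, after rescaling the norm of Y. No conjugate function or penalty term is needed. Their preprint states the results for every Banach space X. We show that they fail for every nonreflexive X when Y ≠ {0}, so our restriction is necessary. For arbitrary X the same method gives the conditions with weak\* convergent nets.

**Key Words.** convex programming, perturbation function, ε-subdifferential, sequential optimality conditions, reflexivity

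**AMS subject classification.** 90C25, 90C46, 46B10

## 1 Introduction

Many constrained and composite convex problems can be written as

$$(P_\phi)\qquad \inf_{x\in X}\phi(x,0),$$

where X and Y are Banach spaces and the perturbation function $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Under a constraint qualification, a feasible point a is optimal exactly when $(0,y^*)\in\partial\phi(a,0)$ for some $y^*\in Y^*$. Without one, such a multiplier need not exist.

This has led to conditions which hold only in the limit. We mention the calculus rules of Hiriart-Urruty and Phelps [7], Penot [11] and Thibault [13], and the sequential Pshenichnyi-Rockafellar Lemma of Jeyakumar and Wu [9]. For $(P_\phi)$, Boţ, Csetnek and Wanka gave one condition in terms of ε-subgradients and one in terms of exact subgradients [3, Theorems 3.2 and 3.3].

Results of this kind are usually proved in one of two ways. The first is conjugate duality. In [3] one computes the biconjugate of the infimal value function of $\phi^*$, describes $\operatorname{epi}\phi^*$ by ε-subdifferentials, and then applies a refinement of the Brøndsted-Rockafellar Theorem [4]. Correa, Hantoute and López [5] treat sums along similar lines. The second way, which also covers nonconvex functions, is penalization; see Lassonde [10]. There one adds growing multiples of a distance function, proves that the penalized infima converge, applies Ekeland's principle and a sum rule, and estimates the subgradients of the penalty.

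The purpose of this note is to give a shorter argument. If X is reflexive and a is optimal, then (a,0) almost minimizes φ on a thin tube around $(a+B_X)\times\{0\}$. *We take this tube as the unit ball of a new norm.* Ekeland's principle then gives a subgradient of φ itself which is small in the new dual norm. Both theorems of [3] can be read off from this estimate.

The ingredients are classical. The tube estimate expresses the equality of an infimum with the "uniform infimum" discussed in [10, Section 4]. Ekeland's principle followed by the sum rule is the standard proof of the Brøndsted-Rockafellar Theorem, and changing the norm beforehand is a device used by Borwein [2]. Our contribution is the choice of the norm, which makes both conjugation and penalization unnecessary.

One hypothesis of the preprint [3] has to be corrected. It allows any Banach space X, but its proof identifies the weak\* closure and the norm closure of a convex subset of $X^*\times\mathbb R$. This step needs reflexivity, and we show that the statements need it too: for Y ≠ {0}, they hold for all φ if and only if X is reflexive. That nonreflexive spaces require extra conditions is known for sums [5, Theorem 5]. As far as we recall, the journal version of [3] assumes X reflexive. We have not checked its text, and we claim no priority for the restriction.

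Section 2 lists the tools, and Section 3 contains the proof. Section 4 deals with nonreflexive spaces, and Section 5 with a particular case.

## 2 Preliminaries

All spaces are real. We write $B_Z$ for the closed unit ball of a Banach space Z, and $\|\cdot\|_*$ for the norm of its dual $Z^*$. For a proper function $f:Z\to\mathbb R\cup\{+\infty\}$, a point $z\in\operatorname{dom}f$ and ε ≥ 0, put

$$\partial_\varepsilon f(z)=\{z^*\in Z^*: f(w)\ge f(z)+\langle z^*,w-z\rangle-\varepsilon\ \ \forall w\in Z\}$$

and $\partial f(z)=\partial_0f(z)$. Outside $\operatorname{dom} f$ these sets are empty.

We use three textbook facts. A convex lower semicontinuous function is weakly lower semicontinuous. The closed unit ball of a reflexive space is weakly compact and weakly sequentially compact. A weak\* convergent sequence in the dual of a Banach space is bounded. The main proof needs only two further results.

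**Theorem 2.1** (Ekeland [6]). *Let (M,d) be a complete metric space, $f:M\to\mathbb R\cup\{+\infty\}$ lower semicontinuous, $z_0\in\operatorname{dom}f$ and ε > 0. If $f\ge f(z_0)-\varepsilon^2$ on M, then there is $z\in M$ with $d(z,z_0)\le\varepsilon$ and $f(z)\le f(z_0)$ which minimizes $f+\varepsilon d(\cdot,z)$ on M.*

**Theorem 2.2** (Moreau-Rockafellar; see [14, Theorem 2.8.7]). *Let $f:Z\to\mathbb R\cup\{+\infty\}$ be proper and convex, and let $h:Z\to\mathbb R$ be convex and continuous. If z minimizes f + h, then there is $z^*\in\partial f(z)$ with $-z^*\in\partial h(z)$.*

In particular, if $h=\varepsilon N(\cdot-z)$ for an equivalent norm N, then $z^*$ has dual norm at most ε with respect to N.

## 3 Sequential optimality conditions

In Sections 3 and 4, X and Y are Banach spaces, $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $a\in\operatorname{dom}\phi(\cdot,0)$.

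**Lemma 3.1** *Let X be reflexive and let a minimize φ(·,0). For every ε ∈ (0,1) there are $(x,y)\in\operatorname{dom}\phi$ and $(x^*,y^*)\in\partial\phi(x,y)$ such that*

$$\max\{\|x-a\|,\|y\|,\|x^*\|_*\}\le\varepsilon,\qquad \|y^*\|_*\|y\|\le\varepsilon^2,\qquad |\phi(x,y)-\phi(a,0)|\le\varepsilon^2 .$$

**Proof.** After a translation, a = 0 and φ(0,0) = 0. There is r ∈ (0,1] such that

$$\phi>-\varepsilon^2\quad\text{on } U:=B_X\times rB_Y. \tag{1}$$

Otherwise we could find $x_k\in B_X$ and $y_k\to0$ with $\phi(x_k,y_k)\le-\varepsilon^2$. A weak limit $\bar x$ of a subsequence of $(x_k)$ would satisfy $\phi(\bar x,0)\le-\varepsilon^2$, contrary to the optimality of 0.

The set U is the closed unit ball of the equivalent norm $N(x,y)=\max\{\|x\|,\|y\|/r\}$, whose dual norm is $\|x^*\|_*+r\|y^*\|_*$. By (1), Theorem 2.1 applies to φ on (U,N) with $z_0=0$. It gives a point z = (x,y) with N(z) ≤ ε and $-\varepsilon^2<\phi(z)\le0$ which minimizes $\phi+\varepsilon N(\cdot-z)$ on U. Since z is interior to U and this function is convex, the minimum is global. Theorem 2.2 now gives $(x^*,y^*)\in\partial\phi(z)$ of dual norm at most ε. Thus

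$$\|x\|\le\varepsilon,\qquad\|y\|\le r\varepsilon,\qquad\|x^*\|_*\le\varepsilon,\qquad\|y^*\|_*\le\varepsilon/r,$$

and r cancels in the product $\|y^*\|_*\|y\|$. □

In the next theorem, the equivalence of (a), (b) and (c) is Theorem 3.2 of [3], and that of (a), (d) and (e) is Theorem 3.3 of [3].

**Theorem 3.2** *If X is reflexive, the following statements are equivalent:*

*(a) a minimizes φ(·,0) on X;*

*(b) there are $\varepsilon_n\downarrow0$ and $(x_n^*,y_n^*)\in\partial_{\varepsilon_n}\phi(a,0)$ with $\|x_n^*\|_*\to0$;*

*(c) the same as (b), with $x_n^*\to0$ weak\* instead of in norm;*

*(d) there are $(x_n,y_n)\in\operatorname{dom}\phi$ and $(x_n^*,y_n^*)\in\partial\phi(x_n,y_n)$ with*

$$\|x_n^*\|_*\to0,\quad x_n\to a,\quad y_n\to0,\quad \phi(x_n,y_n)-\langle y_n^*,y_n\rangle\to\phi(a,0);$$

*(e) the same as (d), with $x_n^*\to0$ weak\* instead of in norm.*

*In (d) one can also require $\phi(x_n,y_n)\to\phi(a,0)$ and $\|y_n^*\|_*\|y_n\|\to0$. Reflexivity is needed only for the implications from (a) to the other statements.*

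**Proof.** (a) ⇒ (d). Apply Lemma 3.1 with ε = 1/(n+1). This also gives the two additional limits.

(d) ⇒ (b) and (e) ⇒ (c). The subgradient inequality at $(x_n,y_n)$ says that $(x_n^*,y_n^*)\in\partial_{\gamma_n}\phi(a,0)$, where

$$\gamma_n:=\phi(a,0)-\phi(x_n,y_n)+\langle y_n^*,y_n\rangle+\langle x_n^*,x_n-a\rangle\ge0. \tag{2}$$

As $(x_n^*)$ is bounded, $\gamma_n\to0$. Take $\varepsilon_n=1/n+\sup_{k\ge n}\gamma_k$.

(b) ⇒ (c) and (d) ⇒ (e) are immediate.

(c) ⇒ (a). For each x ∈ X, let n → ∞ in $\phi(x,0)\ge\phi(a,0)+\langle x_n^*,x-a\rangle-\varepsilon_n$. □

**Remark 3.3** Some completeness argument such as Theorem 2.1 is unavoidable for (d). Indeed, the case X = {0} already yields the theorem of [4] that the points of subdifferentiability are dense in the domain.

For (a) ⇒ (b) alone, one separation is enough. Let X be reflexive, let a = 0 be optimal with φ(0,0) = 0, and fix ε > 0. The weakly compact convex set $B_X\times\{0\}\times\{-\varepsilon\}$ misses the closed convex set epi φ. Strict separation gives $(x^*,y^*,s)\in X^*\times Y^*\times\mathbb R$ with

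$$0\le\sup_{(x,y,t)\in\operatorname{epi}\phi}\big\{\langle x^*,x\rangle+\langle y^*,y\rangle-st\big\}<s\varepsilon-\|x^*\|_*,$$

where the first inequality holds because the origin lies in epi φ. Hence s > 0, and we may scale so that s = 1. The display then gives both $\|x^*\|_*<\varepsilon$ and $(x^*,y^*)\in\partial_\varepsilon\phi(0,0)$. Related separations of a closed convex set from a bounded set appear in Bishop and Phelps [1] and Taylor [12].

## 4 The nonreflexive case

We first show that Theorem 3.2 cannot be extended to any other space X, apart from the trivial case Y = {0}, in which one can take all subgradients equal to zero. We use James's theorem [8]: on every nonreflexive Banach space there is a functional ℓ of norm one such that $\langle\ell,x\rangle<\|x\|$ for all x ≠ 0. On $c_0$, for example, one can take $\langle\ell,x\rangle=\sum_{k\ge1}2^{-k}x_k$.

**Theorem 4.1** *If X is not reflexive and Y ≠ {0}, there is a proper, convex and lower semicontinuous φ for which a = 0 satisfies (a) of Theorem 3.2 but none of (b)–(e).*

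**Proof.** Take ℓ as above, and choose $m\in Y^*$ and $v\in Y$ with $\langle m,v\rangle=1$. Define

$$\phi(x,y)=\begin{cases}-\sqrt{\langle\ell,x\rangle},&\text{if }\langle\ell,x\rangle\ge0\text{ and }\|x\|-\langle\ell,x\rangle\le\langle m,y\rangle,\\ +\infty,&\text{otherwise.}\end{cases}$$

The domain is closed and convex, and φ is continuous and convex on it. Since φ(x,0) is finite only at x = 0, statement (a) holds.

Choose unit vectors $u_k$ with $0\le t_k:=\langle\ell,u_k\rangle\to1$. Let ε > 0, λ > 0 and $(x^*,y^*)\in\partial_\varepsilon\phi(0,0)$. Testing at the point $(\lambda u_k,\lambda(1-t_k)v)\in\operatorname{dom}\phi$ gives

$$-\sqrt{\lambda t_k}\ \ge\ -\lambda\|x^*\|_*+\lambda(1-t_k)\langle y^*,v\rangle-\varepsilon .$$

Letting k → ∞ yields $\sqrt\lambda\le\lambda\|x^*\|_*+\varepsilon$. With $\lambda=4\varepsilon^2$ we obtain $\|x^*\|_*\ge1/(4\varepsilon)$.

A sequence $(x_n^*)$ as in (c) would therefore be unbounded, which is impossible for a weak\* convergent sequence. So (c) fails, and so do (b), (d) and (e), each of which implies (c). □

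In general spaces the conditions remain true with nets, as is known for sums (see [7], [13]). Only the tube has to be changed.

**Theorem 4.2** *For arbitrary Banach spaces X and Y the following statements are equivalent:*

*(a) a minimizes φ(·,0) on X;*

*(b) there are nets $(x_i,y_i)\in\operatorname{dom}\phi$ and $(x_i^*,y_i^*)\in\partial\phi(x_i,y_i)$ such that $x_i^*\to0$ weak\*, $(x_i,y_i)\to(a,0)$ in norm, $\langle x_i^*,x_i-a\rangle\to0$ and $\phi(x_i,y_i)-\langle y_i^*,y_i\rangle\to\phi(a,0)$;*

*(c) there are nets $0\le\varepsilon_i\to0$ and $(x_i^*,y_i^*)\in\partial_{\varepsilon_i}\phi(a,0)$ such that $x_i^*\to0$ weak\*.*

**Proof.** (a) ⇒ (b). Assume a = 0 and φ(0,0) = 0. Fix ε ∈ (0,1) and a finite-dimensional subspace F of X, and put $K=F\cap B_X$. The compact set K × {0} misses the closed set $\{\phi\le-\varepsilon^2\}$. Hence, for some r ∈ (0,1],

$$\phi>-\varepsilon^2\quad\text{on }U:=(K+rB_X)\times rB_Y.$$

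This U is a closed, bounded, convex and symmetric neighbourhood of 0, so it is the unit ball of an equivalent norm. As in Lemma 3.1, we get $(x,y)\in\varepsilon U$ with $|\phi(x,y)|\le\varepsilon^2$, and $(x^*,y^*)\in\partial\phi(x,y)$ which is at most ε on U. Since U is a product of symmetric sets,

$$\|x\|\le2\varepsilon,\quad\|y\|\le\varepsilon,\quad\|x^*|_F\|_*\le\varepsilon,\quad|\langle x^*,x\rangle|+|\langle y^*,y\rangle|\le\varepsilon^2 .$$

Index these elements by i = (F,ε), with F increasing and ε decreasing.

(b) ⇒ (c) follows from (2) with $\varepsilon_i=\gamma_i$, and (c) ⇒ (a) is proved as in Theorem 3.2. □

## 5 A particular case

The two additional limits in Theorem 3.2 make the passage to composite problems direct. The following is a variant of [3, Theorem 4.3]. For sums, product estimates like the last one below are known; see [10].

**Corollary 5.1** *Let X be a reflexive Banach space, Y a Banach space and A : X → Y linear and continuous. Let f on X and g on Y be proper, convex and lower semicontinuous. A point $a\in\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$ minimizes $f+g\circ A$ if and only if there are $x_n^*\in\partial f(x_n)$ and $y_n^*\in\partial g(z_n)$ with*

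$$x_n\to a,\quad z_n\to Aa,\quad f(x_n)\to f(a),\quad g(z_n)\to g(Aa),$$

$$\|x_n^*+A^*y_n^*\|_*\to0,\quad\|y_n^*\|_*\|z_n-Ax_n\|\to0.$$

**Proof.** Take φ(x,y) = f(x) + g(Ax+y). In the variables x and z = Ax + y the subgradient inequality separates. Thus $(u^*,y^*)\in\partial\phi(x,y)$ if and only if $u^*-A^*y^*\in\partial f(x)$ and $y^*\in\partial g(z)$. The listed conditions therefore imply (d) of Theorem 3.2.

Conversely, (d) with its two additional limits gives all the listed conditions, except that for the values it gives $f(x_n)+g(z_n)\to f(a)+g(Aa)$. By lower semicontinuity of f and g, the two terms converge separately to f(a) and g(Aa). □

Taking Y = X, A the identity and g the indicator function of a closed convex set gives a sequential Pshenichnyi-Rockafellar Lemma in reflexive spaces (compare [9] and [3, Corollary 4.7]).
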